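# Inference for relative sparsity under a vanishing behavior constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment policy learned from health records can be tied to the standard of care by a Kullback–Leibler penalty with weight $\gamma$. Inference for relative sparsity rests on a theorem of Weisenthal, Thurston and Ertefaie: for fixed $\gamma$, the resulting weighted Trust Region Policy Optimization estimator is consistent and asymptotically normal. However, a fixed $\gamma$ forfeits a fixed amount of value at every sample size $n$, and a vanishing $\gamma$ sends the estimand to infinity. We determine how fast $\gamma$ may vanish. When the best policy in the class is a deterministic rule, and under smoothness and nondegeneracy conditions, the effective sample size is $N=n\gamma$. We prove a normal approximation with error $O(N^{-1/2}\log N)$, uniformly in $\gamma$, for the multi-stage estimator with an estimated behavioral policy. The condition $n\gamma\to\infty$ is sharp: if $n\gamma$ has a positive finite limit, the estimator is inconsistent and has a non-normal limit law, which we identify. We also find the minimax rate for every small $\gamma$, correct the variance estimator, and obtain confidence intervals for the unconstrained optimal rule.

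## 1 Introduction

A new treatment policy is easier to justify when it stays close to current practice. Trust Region Policy Optimization (TRPO; Schulman et al., 2015) measures closeness by Kullback–Leibler (KL) divergence, and relative sparsity (Weisenthal et al., 2023a) asks that few coefficients change. Weisenthal et al. (2023b) combined the two. Their Theorem 1, on which their confidence intervals are based, gives consistency and asymptotic normality of a weighted TRPO estimator for a fixed KL weight $\gamma$ and a compact parameter set. They observe that the estimator becomes unstable for small $\gamma$, and that the estimand is infinite at $\gamma=0$. The later variance estimator of Weisenthal (2026) keeps the same framework.

Several neighboring problems have been studied. Guarantees for KL-regularized offline learning bound suboptimality (Ji et al., 2026; Zhao et al., 2026). Searching over deterministic linear rules leads to cube-root asymptotics (Kim and Pollard, 1990). Smoothing the rule restores normality (Horowitz, 1992), as Wu and Wang (2021) showed for single-stage treatment regimes. Closest in spirit to our threshold, Jun et al. (2015) found that Laplace estimators pass from cube-root to normal limits as an input parameter varies. Softmax smoothing has been used for inference on optimal values (Chen et al., 2023; Whitehouse et al., 2025), and Takatsu and Kuchibhotla (2025) give split-sample confidence sets for irregular M-estimators without deriving a limit law. In the smoothing methods, the analyst sets the bandwidth. In TRPO, the bandwidth is the reciprocal of the size of the coefficient vector. It is optimized along with the rule and is part of the estimand, so those results do not apply.

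We make four contributions. First, we extend Theorem 1 of Weisenthal et al. (2023b) from fixed $\gamma$ to the whole range $n\gamma\to\infty$, with a finite-sample error bound and without a compact parameter set. The added assumptions are needed only for small $\gamma$. Second, we show that this range cannot be enlarged, by finding the limit law when $\gamma$ is of order $1/n$. Third, we give matching upper and lower bounds over all estimators. With one derivative of smoothness, TRPO is rate-optimal and no estimator can cross its threshold. With more smoothness, an extrapolated TRPO estimator crosses it at the optimal rate. Fourth, we provide a consistent variance estimator, and intervals that cover the coefficients of the unconstrained optimal rule.

## 2 Notation

Subscripts $0$ and $n$ mark estimands and estimators, and $E$ and $E_n$ are the true and empirical expectations. We write $\sigma$ for the expit function, $|\cdot|$ for the Euclidean or operator norm, and $\partial^j$ for a partial derivative of order $j$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on the model class of Section 5.1, and not on $n$ or $\gamma$. The same is true of $\gamma_0\le1$, which we decrease finitely many times. We write $a\asymp b$ for $cb\le a\le Cb$.

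## 3 Background

### 3.1 Multi-stage decision processes

We observe $n$ independent copies of $(S_0,A_0,\dots,S_T,A_T,S_{T+1})$, with states in $\mathbb R^K$, $K\ge2$, and binary actions. The return is $G=\sum_{t=0}^TR(S_t,A_t,S_{t+1})$, and $\mathcal H=(S_0,A_0,\dots,S_T,A_T)$ is the history up to the last action. Transitions need not be Markov. Policies have the form $\pi_\beta(1|s)=\sigma(\beta^\top s)$, and the behavioral policy is $\pi_{b_0}$. Let

$$p_\beta=\prod_{t=0}^T\pi_\beta(A_t|S_t),\qquad \ell_\beta=\log p_\beta,\qquad r=r(\beta,b)=p_\beta/p_b .$$

Under the usual causal assumptions, the value of $\pi_\beta$ is $V_0(\beta)=E[r(\beta,b_0)G]$. Also, $Er(\beta,b_0)=1$. We let $b_n$ be the maximum likelihood estimator of $b_0$.

### 3.2 Weighted TRPO and relative sparsity

The weighted TRPO objective is

$$M_n(\beta,b)=V_n(\beta,b)-\gamma E_n(\ell_b-\ell_\beta),\qquad V_n(\beta,b)=\frac{E_n[rG]}{E_nr}.$$

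Define $M_0(\beta,b)$ by replacing every $E_n$ with $E$. Let $\mathcal A\subseteq\{1,\dots,K\}$ index the coefficients that may differ from behavior. This set is fixed, or selected on an independent split. The estimand and estimator are

$$\beta_{0,\gamma}=\mathop{\arg\max}_{\beta:\ \beta_{\mathcal A^c}=b_{0,\mathcal A^c}}M_0(\beta,b_0),\qquad 
\beta_{n,\gamma}=\mathop{\arg\max}_{\beta:\ \beta_{\mathcal A^c}=b_{n,\mathcal A^c}}M_n(\beta,b_n).$$

We allow any measurable maximizer, and set an estimator to zero if none exists. Taking $\mathcal A=\{1,\dots,K\}$ gives the estimator in Theorem 1 of Weisenthal et al. (2023b). Smaller sets give their post-selection estimator.

## 4 Methodological contributions

### 4.1 Coordinates for a diverging estimand

Write $S_t=(X_t,Z_t)$, where $X_t$ is the first covariate. Let $L_0,\dots,L_T$ be independent standard logistic variables, independent of the data. For $\eta=(g,\theta)\in\mathbb R\times\mathbb R^{K-1}$, define

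$$\mathcal V(\eta)=E\Big[\frac{G}{p_{b_0}}\prod_t1\{A_t=1(X_t+\theta^\top Z_t>gL_t)\}\Big],\qquad 
\mathcal K(\eta)=E\sum_t\big[(1-2A_t)(X_t+\theta^\top Z_t)-gL_t\big]_+ .$$

The function $\mathcal V$ is even in $g$, and $\mathcal V(0,\theta)$ is the value of a deterministic rule. Since $E(x-L_t)_+=\log(1+e^x)$,

$$V_0(\beta)=\mathcal V(\eta),\qquad -E\ell_\beta=\mathcal K(\eta)/g\qquad\text{for }\beta=(1,\theta)/g,\ g>0. \tag{1}$$

We will assume that the optimum is a deterministic rule $\eta_*=(0,\theta_*)$. Put $V_*=\mathcal V(\eta_*)$ and $Y_t=X_t+\theta_*^\top Z_t$. Define

$$h=\gamma^{1/3},\qquad N=n\gamma,\qquad w=(\omega,u)=\big(h\beta_1,\ \beta_{-1}-\beta_1\theta_*\big), \tag{2}$$

where $\beta_{-1}$, $\theta$ and $u$ are indexed by $2,\dots,K$. Then $\beta^\top S_t=\omega Y_t/h+u^\top Z_t$. We write $w_0=(\omega_0,u_0)$ and $w_n=(\omega_n,u_n)$ for the images of $\beta_{0,\gamma}$ and $\beta_{n,\gamma}$. These coordinates are used only in the analysis. Because the estimand diverges, we measure error by

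$$\mathcal L(\tilde\beta,\beta)=\min\{1,|\tilde\beta-\beta|/|\beta|\}.$$

### 4.2 Variance of the weighted estimator

Substitute $\beta_{\mathcal A^c}=b_{\mathcal A^c}$, so that all quantities are functions of $(\beta_{\mathcal A},b)$, and let $\nabla$ denote the gradient in the free coefficients. Put $H_0=\nabla^2M_0$, $B_0=\partial_b\nabla M_0$, $\mathcal I_0=-E\partial_b^2\ell_b$ and $q=\mathcal I_0^{-1}\partial_b\ell_b$. Define

$$\psi=(G-V_0)\nabla r-(r-1)\nabla V_0+\gamma\nabla\ell_\beta+B_0q,\qquad \Sigma_0=H_0^{-1}E[\psi\psi^\top]H_0^{-1}, \tag{3}$$

with everything evaluated at $(\beta_{0,\gamma},b_0)$. The estimators $\psi_n$ and $\Sigma_n$ replace $E,V_0,M_0$ with $E_n,V_n,M_n$ and are evaluated at $(\beta_{n,\gamma},b_n)$.

**Remark 1.** The terms $-V_0\nabla r-(r-1)\nabla V_0$ come from the classical linearization of a self-normalized estimator (Owen, 2013). They are absent from the limit of the variance estimator (25) of Weisenthal et al. (2023b), which is therefore not consistent in general. Indeed, adding a constant $a$ to $G$ leaves $\beta_{n,\gamma}$ unchanged, but adds $a\nabla r$ to the limiting summand of that estimator. Formula (3) is invariant to this shift.

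### 4.3 Extrapolation in the tuning parameter

For an integer $\alpha\ge2$, let $\bar h=n^{-1/(2\alpha+1)}$ and $h_j=j\bar h$ for $j=1,\dots,\alpha-1$. Let $\mathcal Q_n$ be the vector polynomial of degree at most $\alpha-2$ with $\mathcal Q_n(h_j)=h_j\beta_{n,h_j^3}$. For $\gamma<\bar h^3$, we use the Richardson-type extrapolation

$$\beta^{\rm ext}_{n,\gamma}=\mathcal Q_n(h)/h. \tag{4}$$

When $\alpha=2$, this amounts to running TRPO at $\bar\gamma=n^{-3/5}$ and multiplying the result by $(\bar\gamma/\gamma)^{1/3}$.

## 5 Theory

### 5.1 Assumptions

Fix positive constants $c_0,C_0,\rho$ and an integer $\alpha\ge1$.

**Assumption 1.** For $t\le T$, $P(A_t=1|S_0,A_0,\dots,S_t)=\pi_{b_0}(1|S_t)$. Moreover, $|S_t|,|G|,|b_0|\le C_0$ and $\sum_{t\le T}ES_tS_t^\top\succeq c_0I$.

This is the bounded logistic model of Weisenthal et al. (2023b). The remaining assumptions describe the behavior of the model near the decision boundary.

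**Assumption 2.** Given $(Z_t,A_t)_{t\le T}$, the vector $(X_0,\dots,X_T)$ has a density $f_0(\bar x)$. Put $f_j=f_0\,E[G^j|\mathcal H]$. The functions $f_0$ and $f_1$, and their derivatives in $\bar x\in\mathbb R^{T+1}$ up to order $\alpha$, are continuous and bounded by $C_0$.

**Assumption 3.** There is $\eta_*=(0,\theta_*)$, with $|\theta_*|\le C_0$, such that:

(i) $\eta_*$ maximizes $\mathcal V$, and the Hessian of $\mathcal V$ is at most $-c_0I$ on $\mathcal B=\{|\eta-\eta_*|\le\rho\}$;

(ii) $V_0(\beta)\le V_*-c_0$ unless $\beta=(1,\theta)/g$ with $g>0$ and $(g,\theta)\in\mathcal B$;

(iii) $\mathcal A$ contains the indices of the nonzero entries of $(1,\theta_*)$.

**Assumption 4.** We have $\operatorname{var}(G|\mathcal H)\ge c_0$ and $E[f(0|Z_0)Z_0Z_0^\top]\succeq c_0I$, where $f(\cdot|Z_0)$ is the conditional density of $Y_0$.

Let $\mathcal P_\alpha$ be the class of laws satisfying Assumptions 1–4, so that $\mathcal P_\alpha\subseteq\mathcal P_1$. Only one covariate needs to be continuous, and $Z_t$ may contain an intercept. Assumption 3 does not require the best of all regimes to be linear. Part (iii) is automatic when all coefficients are free. Assumptions 2 and 4 imply that $f(\cdot|Z_0)$ is bounded and Lipschitz, with $Ef(0|Z_0)\ge c$.

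**Remark 2.** For an example with any $T$ and $\alpha$, draw each bounded state from a fixed law, independently of the past. Let $X_t$ be independent of $Z_t$, with a smooth density $f$ satisfying $f(0)>0$, and let $EZ_tZ_t^\top\succ0$. Take $R=A_tX_t+X_{t+1}$. Then $\theta_*=0$, and the Hessian at $\eta_*$ is $-(T+1)f(0)\operatorname{diag}(\pi^2/3,EZ_0Z_0^\top)$. If $V_0(\beta)\to V_*$ along a sequence, then $\pi_\beta(1|S_0)\to1(X_0>0)$ in probability. This forces $|\beta|\to\infty$ and $\beta/|\beta|\to(1,0)$, which gives Assumption 3(ii).

### 5.2 Preliminary results

**Lemma 1.** On $\mathcal B$, the functions $\mathcal V$ and $\mathcal K$ have continuous derivatives up to order $\alpha+1$, bounded by $C$.

*Proof.* See Appendix A.2. ∎

By evenness, the Hessian of $\mathcal V$ at $\eta_*$ has the form $-\operatorname{diag}(\kappa,Q)$. With $k_*=\mathcal K(\eta_*)>0$, define

$$m(w)=-\frac{\kappa+u^\top Qu}{2\omega^2}-k_*\omega\qquad\text{on }\ \mathcal W_\infty=\{w:\omega>0,\ u_{\mathcal A^c}=b_{0,\mathcal A^c}\}.$$

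Its unique maximizer is $w_*=(\omega_*,u_*)$, where $u_*$ minimizes $u^\top Qu$ under the constraint and $\omega_*^3=(\kappa+u_*^\top Qu_*)/k_*$. The next lemma replaces compactness of the parameter set.

**Lemma 2.** Let $\Lambda\ge1$ and $\gamma\le\gamma_0\Lambda^{-3}$. With probability at least $1-Cn^{-1/2}-C\Lambda^{-3/2}N^{-1/2}$, the maximizer $\beta_{n,\gamma}$ exists and

$$c/\Lambda\le\omega_n\le C\Lambda^2,\qquad |u_n|\le C\Lambda^3 .$$

Population maximizers exist and satisfy these bounds with $\Lambda=1$.

*Proof.* See Appendix A.3. ∎

**Lemma 3.** For $\gamma\le\gamma_0$, the estimand $\beta_{0,\gamma}$ is unique, $H_0$ is nonsingular, and

$$|\beta_{0,\gamma}|\asymp\gamma^{-1/3},\qquad V_*-V_0(\beta_{0,\gamma})\asymp\gamma^{2/3}.$$

For each law, $w_0\to w_*$ as $\gamma\to0$. If $\alpha\ge2$, then $|w_0-w_*|\le Ch$, and $h\mapsto w_0$ has $\alpha-1$ derivatives bounded by $C$.

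*Proof.* See Appendix A.4. ∎

### 5.3 Consistency and asymptotic normality, uniformly in the tuning parameter

**Theorem 1.** For every law in $\mathcal P_1$, every $\gamma\le\gamma_0$ and every $n$ with $N=n\gamma\ge2$, the matrix $\Sigma_0$ is nonsingular and the following hold.

(i) (Consistency)
$$E\,\mathcal L(\beta_{n,\gamma},\beta_{0,\gamma})+E\sup_{|s|\le C_0}\big|\pi_{\beta_{n,\gamma}}(1|s)-\pi_{\beta_{0,\gamma}}(1|s)\big|\le \frac{C}{\sqrt N}.$$

(ii) (Normality) For a standard normal vector $\mathcal N$,
$$\sup_{\mathcal C\text{ convex}}\Big|P\big\{\sqrt n\,\Sigma_0^{-1/2}(\beta_{n,\gamma}-\beta_{0,\gamma})_{\mathcal A}\in\mathcal C\big\}-P(\mathcal N\in\mathcal C)\Big|\le \frac{C\log N}{\sqrt N}.$$

(iii) (Variance estimation) With probability at least $1-C/\sqrt N$,
$$\big|\Sigma_0^{-1/2}\Sigma_n\Sigma_0^{-1/2}-I\big|\le C\sqrt{\log N/N}.$$

For any fixed $\gamma>0$ and any $\mathcal A$, parts (ii) and (iii) hold with $N=n$ under Assumption 1 alone, provided that $\beta_{0,\gamma}$ is unique and that $H_0$ and $E\psi\psi^\top$ are nonsingular. In that case $C$ depends on $\gamma$ and on the law.

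*Proof.* See Appendix A.5. ∎

The last statement recovers the theorem of Weisenthal et al. (2023b), with a rate. By Lemma 3, the main statement allows normal inference for policies whose loss of value exceeds $n^{-2/3}$ by an arbitrarily slowly diverging factor.

### 5.4 The limit law at the threshold

Suppose that $f_2$ is continuous in $\bar x$. For a Borel set $F$, let $\nu(F)$ be the value at $y=0$ of the continuous density of

$$\sum_{t=0}^TE\Big[\frac{(G-V_*)^2}{p_{b_0}^2}\prod_{j\ne t}1\{A_j=1(Y_j>0)\};\ Y_t\in dy,\ Z_t\in F\Big].$$

Let $W$ be Gaussian white noise with control measure $dy\,\nu(dz)$, and put

$$\chi_w(y,z)=\sigma(\omega y+u^\top z)-1(y>0),\qquad \mathbb G(w)=\int\chi_w\,dW .$$

**Theorem 2.** Fix a law in $\mathcal P_1$ with $f_2$ continuous, and let $n\gamma\to N_\infty\in(0,\infty)$. Then $w_n$ converges in law to the almost surely unique point

$$(\hat\omega,\hat u)=\mathop{\arg\max}_{w\in\mathcal W_\infty}\big\{m(w)+N_\infty^{-1/2}\mathbb G(w)\big\}.$$

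The variable $\hat\omega$ is positive and has unbounded support. Consequently, $\beta_{n,\gamma,1}/\beta_{0,\gamma,1}$ has the nondegenerate limit $\hat\omega/\omega_*$, and no deterministic centering and scaling makes $\beta_{n,\gamma,1}$ asymptotically standard normal.

**Corollary 1.** For such a law and any sequence $\underline\gamma_n\in(0,\gamma_0]$, the following are equivalent:

(a) $n\underline\gamma_n\to\infty$;

(b) the left side of Theorem 1(i) tends to zero uniformly over $\gamma\in[\underline\gamma_n,\gamma_0]$;

(c) the left side of Theorem 1(ii) tends to zero uniformly over the same range.

*Proofs.* See Appendix A.6. ∎

### 5.5 Minimax rates

We next ask whether a different estimator could do better.

**Theorem 3.** Suppose that some law satisfies Assumptions 1–4 with $(2c_0,C_0/2)$ in place of $(c_0,C_0)$. Then, for all $\gamma\le\gamma_0$ and $n\ge C$,

$$\inf_{\tilde\beta}\ \sup_{\mathcal P_\alpha}\ E\,\mathcal L(\tilde\beta,\beta_{0,\gamma})\ \asymp\ \min\Big\{(n\gamma)^{-1/2},\ n^{-(\alpha-1)/(2\alpha+1)}\Big\},$$

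where the infimum is over all estimators. The rate is attained by $\beta_{n,\gamma}$ if $\alpha=1$ or $\gamma\ge n^{-3/(2\alpha+1)}$, and by (4) otherwise. In particular, a uniformly consistent estimator over $\mathcal P_1$ exists if and only if $n\gamma\to\infty$.

*Proof.* See Appendix A.7. ∎

## 6 Inference for policy coefficients

### 6.1 Behavior-constrained coefficients

**Corollary 2.** Under the conditions of Theorem 1, Wald intervals for linear combinations of $\beta_{0,\gamma,\mathcal A}$, and the Wald ellipsoid, computed from $\Sigma_n/n$, have coverage error at most $C\log N/\sqrt N$ at every nominal level.

Further, let $\gamma_j=2^j\underline\gamma\le\gamma_0$ for $0\le j<J$, with $n\underline\gamma\ge2$. If one such region of level $1-a/J$ is formed at each $\gamma_j$, all of them cover simultaneously with probability at least $1-a-C\log(n\underline\gamma)/\sqrt{n\underline\gamma}$.

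Since $J\le\log_2n$, one may choose $\gamma$ from this grid using the inference sample itself, with critical values of order at most $\sqrt{\log\log n}$.

### 6.2 The unconstrained optimal rule

The unconstrained coefficients are infinite, but their ratios $\theta_*$ are finite and determine the optimal rule.

**Corollary 3.** Let the law be in $\mathcal P_2$, let all coefficients be free, and suppose $\gamma\le\gamma_0$ and $N\ge2$. For $k\ge2$, put $\theta_{n,k}=\beta_{n,\gamma,k}/\beta_{n,\gamma,1}$ and $a_n=e_k-\theta_{n,k}e_1$, where the $e_k$ are coordinate vectors. For a normal critical value $z$, the interval

$$\theta_{n,k}\pm z\,\sqrt{a_n^\top\Sigma_na_n/n}\,\big/\,|\beta_{n,\gamma,1}|$$

covers $\theta_{*,k}$ with coverage error at most $C\big(\log N/\sqrt N+\sqrt{n\gamma^{5/3}}\big)$. It is therefore asymptotically exact when $n^{-1}\ll\gamma\ll n^{-3/5}$, and its length is then $O_P\{(n\gamma^{1/3})^{-1/2}\}$.

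*Proofs of Corollaries 2 and 3.* See Appendix A.8. ∎

## 7 Discussion

The instability of weighted TRPO under a weak behavior constraint is governed by $n\gamma$. The penalty induces a bandwidth of order $\gamma^{1/3}$, and normal inference breaks down when this bandwidth reaches the cube-root scale $n^{-1/3}$. Above that scale, the sandwich formula (3) is valid without knowledge of the optimal rule or of the rate at which the coefficients diverge.

Some questions remain open. We have not found the limit law when $n\gamma\to0$, although Theorem 3 covers that range. For small $\gamma$, we require the selected set to contain the covariates used by the optimal rule, and we do not analyze the adaptive Lasso selection step. The dimension and horizon are fixed, and our optimality statements concern rates, not constants. We report no numerical study of how large $n\gamma$ must be in practice.

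## A Appendix

### A.1 Standard results

**(T1)** Suppose a class with envelope $F$ has $L_2$ covering numbers at radius $\varepsilon\|F\|_2$ bounded by $(C/\varepsilon)^C$, for $0<\varepsilon<1$ and every probability measure. Then $E\sup_f|(E_n-E)f|\le C\sqrt{EF^2/n}$. The covering condition holds for VC-subgraph classes, and is preserved by finite sums and products with the corresponding envelopes. A monotone transform of a finite-dimensional vector space, minus a fixed function, is VC-subgraph (van der Vaart and Wellner, 1996, Section 2.6 and Theorem 2.14.1).

**(T2)** For $k\ge2$, Bernstein's inequality gives $\|(E_n-E)f\|_{L^k}\le C\{\sqrt{kEf^2/n}+k\|f\|_\infty/n\}$ (Boucheron et al., 2013, Chapter 2).

**(T3)** For i.i.d. centered vectors $U_i$ with identity covariance in fixed dimension, the law of $n^{-1/2}\sum_iU_i$ is within $CE|U_1|^3/\sqrt n$ of the standard normal on every convex set (Bentkus, 2003). The $\varepsilon$-neighborhood of the boundary of a convex set has standard normal measure at most $C\varepsilon$ (Ball, 1993).

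**(T4)** A continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6).

### A.2 Proof of Lemma 1

Given $(Z_t,A_t)_{t\le T}$, define

$$U(\bar y)=\int\frac{f_1}{p_{b_0}}\prod_t1\{(2A_t-1)(x_t+\theta_*^\top Z_t-y_t)>0\}\,d\bar x .$$

Then

$$\mathcal V(\eta)=E\,U\big((gL_t-(\theta-\theta_*)^\top Z_t)_{t\le T}\big). \tag{5}$$

The function $f_1/p_{b_0}$ has compact support and $\alpha$ bounded continuous derivatives. Translating $\bar x$ by $\bar y$ moves $\alpha$ derivatives of $U$ onto this function. One further derivative acts on a limit of integration. Thus $U$ has $\alpha+1$ bounded continuous derivatives, with bounds proportional to those on $f_1$. Since $L_t$ has all moments, we may differentiate (5) under the expectation.

For $\mathcal K$, condition in the same way. The second derivative of $y\mapsto E[\pm(X_t-y)]_+$ is the conditional density of $X_t$, which has $\alpha$ bounded continuous derivatives. The same differentiation applies. ∎

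### A.3 Proof of Lemma 2

We use the peeling method of cube-root asymptotics. The KL term supplies the upper bound on $|\beta|$.

*Step 1: a global event.* Let $\mathcal E$ be the event that $|b_n-b_0|\le C|E_n\partial_b\ell_{b_0}|\le1$ and, for all $\beta$,

$$-E_n\ell_\beta\ge c|\beta|,\qquad \tfrac12\le E_nr(\beta,b_n)\le2. \tag{6}$$

We claim that $P(\mathcal E^c)\le C/\sqrt n$. The function $-E_n\ell_b$ is convex, with Hessian at least $cE_n\sum_tS_tS_t^\top$ on $|b-b_0|\le1$. Its gradient at $b_0$ is an average of bounded centered variables. Chebyshev's inequality gives the statement about $b_n$, even with $1$ replaced by any small constant.

Next, $-\ell_\beta\ge\sum_t[(1-2A_t)\beta^\top S_t]_+$. The right side is positively homogeneous in $\beta$. Its mean is at least $c\sum_tE|\beta^\top S_t|\ge c|\beta|$, because each action has conditional probability at least $c$. Applying (T1) on the unit sphere, with Markov's inequality, gives the first part of (6). The second follows in the same way from $Er(\beta,b_0)=1$ and $|r(\beta,b_n)-r(\beta,b_0)|\le C|b_n-b_0|$.

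Since $|V_n|\le C_0$, the objective tends to $-\infty$ as $|\beta|\to\infty$ on $\mathcal E$. Hence a maximizer exists.

*Step 2: fluctuations near the optimal rule.* Let $d(\beta)=\min\{|\eta-\eta_*|,\rho\}$ if $\beta=(1,\theta)/g$ with $g>0$, and let $d(\beta)=\rho$ otherwise. By Assumption 3 and Lemma 1,

$$V_*-V_0(\beta)\asymp d(\beta)^2. \tag{7}$$

Put $p_*=\prod_t1\{A_t=1(Y_t>0)\}$ and

$$\xi(\delta)=\sup_{d(\beta)\le\delta}\ \sum_{j=0}^1\Big|E_n\frac{(p_\beta-p_*)G^j}{p_{b_n}}-E\frac{(p_\beta-p_*)G^j}{p_{b_0}}\Big|.$$

If $d(\beta)\le\delta<\rho$, then

$$|\sigma(\beta^\top S_t)-1(Y_t>0)|\le e^{C_0-|Y_t|/\delta}.$$

This is trivial when $|Y_t|\le C_0\delta$. Otherwise, $\beta^\top S_t$ has the sign of $Y_t$ and magnitude at least $|Y_t|/\delta-C_0$.

By telescoping the product, the functions $(p_\beta-p_*)G^j/p_{b_0}$ satisfy (T1) with envelope $F_\delta=C\sum_te^{-|Y_t|/\delta}$. Each $Y_t$ has a bounded density, so $EF_\delta^2\le C\delta$. For $\delta\ge\rho$, use a constant envelope. Replacing $b_n$ by $b_0$ costs at most $C|b_n-b_0|E_nF_\delta$ on $\mathcal E$. Therefore (T1) and the Cauchy–Schwarz inequality give

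$$E[\xi(\delta);\mathcal E]\le C\sqrt{\delta/n}\qquad\text{for all }\delta>0. \tag{8}$$

*Step 3: peeling.* Let $V_{n,*}=E_n[p_*G/p_{b_n}]/E_n[p_*/p_{b_n}]$. Its denominator is at least $1/2$ on $\mathcal E$, since $p_*$ is almost surely a limit of functions $p_\beta$. We have the identity

$$V_n(\beta,b_n)-V_{n,*}=\frac{E_n[(p_\beta-p_*)(G-V_{n,*})/p_{b_n}]}{E_nr(\beta,b_n)}. \tag{9}$$

Because $E[(p_\beta-p_*)/p_{b_0}]=0$, the numerator is within $C\xi(d(\beta))$ of $V_0(\beta)-V_*$.

Let $\beta^\circ$ be the feasible point with $\omega=1$ and with the free entries of $u$ equal to zero. Then $d(\beta^\circ)\le C_1h$ for a constant $C_1$, and $-\gamma E_n\ell_{\beta^\circ}\le C\gamma(1+|\beta^\circ|)\le Ch^2$. Write $d_n=d(\beta_{n,\gamma})$. Comparing the objective at $\beta_{n,\gamma}$ and $\beta^\circ$, and using (6), (7) and (9), we obtain

$$d_n^2+\gamma|\beta_{n,\gamma}|\le C_2\{h^2+\xi(C_1h)+\xi(d_n)\}. \tag{10}$$

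Set $\delta_j=2^jC_1\Lambda h$. By (8), the probability that $\mathcal E$ holds and $\xi(\delta_j)>\delta_j^2/(8C_2)$ for some $j\ge0$ is at most

$$C\sum_jn^{-1/2}\delta_j^{-3/2}\le C\Lambda^{-3/2}N^{-1/2}.$$

On the rest of $\mathcal E$, monotonicity gives $C_2\xi(\delta)\le\delta^2/2+\delta_0^2$ for every $\delta$. Then (10) yields $d_n\le C\Lambda h<\rho$ and $h|\beta_{n,\gamma}|\le C\Lambda^2$. Since $d_n=h|(1,u_n)|/\omega_n$, the stated bounds follow. For population maximizers, repeat the argument with $E$ in place of $E_n$ and $\xi=0$. ∎

### A.4 Proof of Lemma 3

Fix a large closed box $\mathcal W\subset(0,\infty)\times\mathbb R^{K-1}$ whose interior contains the region of Lemma 2 with $\Lambda=1$. Put $\tau=(1,u)/\omega$, so that $\eta=\eta_*+h\tau$. This projective map is a diffeomorphism from $\mathcal W$ onto a convex set. The constraints become $\tau_k=b_{0,k}\tau_1$ for $k\notin\mathcal A$, which are linear and do not involve $h$.

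By (1), up to an additive constant, $h^{-2}M_0(\cdot,b_0)$ equals

$$F_h(\tau)=h^{-2}\{\mathcal V(\eta_*+h\tau)-V_*\}-\mathcal K(\eta_*+h\tau)/\tau_1 .$$

The first term has Hessian at most $-c_0I$. The second differs from the concave function $-k_*/\tau_1$ by $O(h)$ in $C^2$ norm. Hence $F_h$ is strongly concave, uniformly for small $h$. All maximizers lie in $\mathcal W$, so the maximizer is unique. Moreover, for feasible $w\in\mathcal W$,

$$h^{-2}\{M_0(\beta_{0,\gamma},b_0)-M_0(\beta,b_0)\}\ge c|w-w_0|^2. \tag{11}$$

This gives nonsingularity of $H_0$. The two orders of magnitude follow from $w_0\in\mathcal W$ and (7).

Since $\partial\mathcal V(\eta_*)=0$,

$$\partial_\tau F_h(\tau)=\int_0^1\partial^2\mathcal V(\eta_*+th\tau)\,\tau\,dt-\partial_\tau\{\mathcal K(\eta_*+h\tau)/\tau_1\}. \tag{12}$$

Continuity of $\partial^2\mathcal V$ shows that $F_h$, as a function of $w$, converges to $m$ in $C^2(\mathcal W)$. With (11), this gives $w_0\to w_*$.

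If $\alpha\ge2$, then (12) has $\alpha-1$ bounded continuous derivatives in $(\tau,h)$. Apply the implicit function theorem on the constraint subspace, where the Hessian has a bounded inverse. This bounds the first $\alpha-1$ derivatives of $h\mapsto w_0$, and in particular gives $|w_0-w_*|\le Ch$. ∎

### A.5 Proof of Theorem 1

We may assume that $N$ exceeds a large constant, since the bounds are otherwise trivial. Put $\epsilon=\sqrt{\log N/N}$.

By Assumption 3(iii), the map (2) changes the free coefficients linearly and leaves the others unchanged. Statements (ii) and (iii) are invariant under such a map. We therefore compute $\nabla,H_0,B_0,\psi$ and the variances in the coordinates $w_{\mathcal A}$. Write $b=b_0+hv$ and $\zeta=(w_{\mathcal A},v)$. Here $w_{\mathcal A}$ ranges over the corresponding sides of $\mathcal W$, and $v\in[-1,1]^K$. Let $\zeta_0$ and $\zeta_n$ be the true and estimated values. Only derivatives of order at most $2K+4$ are used.

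*Step 1: derivatives of the value.* We claim that, on $\mathcal W$,

$$|\partial_w^j(V_0-V_*)|\le Ch^2\qquad (j\ge0), \tag{13}$$

even though $\mathcal V$ may have only two derivatives. In (5), the argument of $U$ is $h\bar y$, where $y_t=(L_t-u^\top Z_t)/\omega$. Let $U_2$ be $U$ minus its first-order Taylor polynomial at zero, so that $|U_2(h\bar y)|\le Ch^2|\bar y|^2$. The polynomial contributes $V_*+h\,\partial\mathcal V(\eta_*)^\top\tau=V_*$. Hence

$$V_0-V_*=E\int U_2(h\bar y)\prod_t\omega\,\sigma'(\omega y_t+u^\top Z_t)\,d\bar y .$$

Only the product depends on $w$, and its derivatives are bounded by $Ce^{-c|\bar y|}$. This proves (13).

*Step 2: concentration.* Every $w$-derivative of $\sigma(\omega Y_t/h+u^\top Z_t)$ of positive order is a derivative of $\sigma$ times a monomial in $(Y_t/h,Z_t)$. It is thus bounded by $Ce^{-c|Y_t|/h}$. Let

$$\Xi=h+\sum_te^{-c|Y_t|/h},\qquad\text{so that }\ \Xi\le C,\quad E\Xi\le Ch .$$

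All $\zeta$-derivatives of $r$ of positive order are bounded by $C\Xi$. Those derivatives of $\nabla r$ that involve $v$ are bounded by $Ch\Xi$. The function $\gamma\nabla\ell_\beta$ and its derivatives are bounded by $Ch^2$.

With $\tilde G=G-V_0(\beta_{0,\gamma})$, define

$$\varphi=\big(r,\ h^{-1}r\tilde G,\ h^{-1}\nabla r,\ h^{-2}\tilde G\nabla r,\ h^{-2}\gamma\nabla\ell_\beta\big),\qquad \Phi(\mu)=\frac{\mu_4}{\mu_1}-\frac{\mu_2\mu_3}{\mu_1^2}+\mu_5 .$$

Then $\Psi_n:=h^{-2}\nabla M_n=\Phi(E_n\varphi)$ and $\Psi_0:=h^{-2}\nabla M_0=\Phi(E\varphi)$. For $j\ge0$,

$$|\partial^j\varphi|\le Ch^{-2},\qquad E|\partial^j\varphi|^2\le Ch^{-3},\qquad |E\partial^j\varphi|\le C. \tag{14}$$

Only the last bound needs comment. The mean of the second component vanishes at $\zeta_0$ and has bounded derivatives. For the fourth component, derivatives involving $v$ have bounded mean by the estimates above. The remaining derivatives have bounded mean at $v=0$ by (13), and hence for all $v$.

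On a box of dimension at most $2K$, the fundamental theorem of calculus gives $\sup|f|\le C\sum_{j\le2K}\int|\partial^jf|$, summing over all partial derivatives. Together with (T2), (14) and Minkowski's inequality, this yields

$$\Big\|\sup_\zeta|(E_n-E)\partial^j\varphi|\Big\|_{L^k}\le C\big(\sqrt{k/N}+k/N\big),\qquad j\le2. \tag{15}$$

Take $k=\log N$ and apply Markov's inequality. Since $Er\ge c$, with probability at least $1-C/N$,

$$\|E_n\varphi-E\varphi\|_{C^2}+\|\Psi_n-\Psi_0\|_{C^2}\le C\epsilon,\qquad \|\Psi_0\|_{C^2}\le C. \tag{16}$$

By Hoeffding's inequality, the empirical behavioral score and information at $b_0$ are within $C\sqrt{\log N/n}$ of their means, with probability at least $1-C/N$. On $\mathcal E$, a Taylor expansion of the likelihood equation then gives

$$|v_n|\le C\epsilon,\qquad |v_n-h^{-1}E_nq|\le C\epsilon^2. \tag{17}$$

We work on the event where (16), (17) and Lemma 2 with $\Lambda=1$ hold. Its probability is at least $1-C/\sqrt N$.

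*Step 3: linearization.* Let $\Delta_n=(w_n-w_0)_{\mathcal A}$. Integrate $\Psi_n(\cdot,v_n)$ along the segment from $w_{0,\mathcal A}$ to $w_{n,\mathcal A}$. Optimality, (11), (16) and (17) give $0\le-c|\Delta_n|^2+C\epsilon|\Delta_n|$. Hence $|\zeta_n-\zeta_0|\le C\epsilon$.

Put $\tilde H=h^{-2}H_0$ and $\tilde\psi=h^{-2}\psi$. By (11) and (16), the eigenvalues of $-\tilde H$ lie in $[c,C]$. Expanding $\Psi_n(\zeta_n)=0$ gives

$$0=\Psi_n(\zeta_0)+\tilde H\Delta_n+h^{-2}B_0E_nq+O(\epsilon^2),$$

where we used $\partial_v\Psi_0(\zeta_0)=h^{-1}B_0$. At $\zeta_0$, the mean of $\varphi$ is $(1,0,0,h^{-2}\nabla V_0,-h^{-2}\nabla V_0)$. Linearizing $\Phi$ at this point,

$$\Psi_n(\zeta_0)=h^{-2}E_n\{\tilde G\nabla r-(r-1)\nabla V_0+\gamma\nabla\ell_\beta\}+O(\epsilon^2).$$

Therefore

$$\Delta_n=-\tilde H^{-1}E_n\tilde\psi+O(\epsilon^2),\qquad |\tilde\psi|\le Ch^{-2}\Xi. \tag{18}$$

*Step 4: nondegeneracy.* Let $\Omega=h^3E\tilde\psi\tilde\psi^\top$. By (18), $\Omega\preceq CI$. Since $\psi-G\nabla r$ is $\mathcal H$-measurable, Assumption 4 gives $a^\top\Omega a\ge c_0h^{-1}E(a^\top\nabla r)^2$ for any unit vector $a$, which we extend by zero off $\mathcal A$.

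Now $E[r|S_0,A_0]=\pi_\beta(A_0|S_0)/\pi_{b_0}(A_0|S_0)$. Differentiate this identity, apply Jensen's inequality, and substitute $Y_0=hy$:

$$\begin{aligned}h^{-1}E(a^\top\nabla r)^2&\ge E\int\sigma'(\omega_0y+u_0^\top Z_0)^2(a_1y+a_{-1}^\top Z_0)^2f(hy|Z_0)\,dy\\
&\ge cE\int_{-1}^1(a_1y+a_{-1}^\top Z_0)^2f(0|Z_0)\,dy-Ch .\end{aligned}$$

The cross term integrates to zero, so Assumption 4 gives $\Omega\succeq cI$ for small $h$. Thus $h^3\Sigma_0=\tilde H^{-1}\Omega\tilde H^{-1}$ has eigenvalues in $[c,C]$.

*Step 5: conclusions.* We have $E|E_n\tilde\psi|\le C/\sqrt N$ and $E|E_nq|\le C/\sqrt n$. By (17) and (18),

$$E\min\{1,|w_n-w_0|\}\le C/\sqrt N. \tag{19}$$

Both $h\beta=(\omega,\omega\theta_*+hu)$ and $\pi_\beta(1|s)$, for $|s|\le C_0$, are uniformly Lipschitz in $w\in\mathcal W$. This proves (i).

Next, $E|h^{3/2}\tilde\psi|^3\le Ch^{-1/2}$. By (T3), the leading term of $\sqrt N\Delta_n$ has normal approximation error at most $C(nh)^{-1/2}\le C/\sqrt N$. The remainder is $O(\log N/\sqrt N)$, so the boundary estimate in (T3) proves (ii).

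For (iii), let $B_n,H_n,\mathcal I_n$ be the plug-in versions of $B_0,H_0,\mathcal I_0$. By (16) and Step 2, each of $V_n$, $h^{-2}\nabla V_n$, $h^{-1}B_n$, $h^{-2}H_n$ and $\mathcal I_n$ is within $C\epsilon$ of its population counterpart. It follows that $|h^{-2}\psi_n-\tilde\psi|\le C\epsilon h^{-2}\Xi$, and so

$$\big|h^{-1}E_n\psi_n\psi_n^\top-h^3E_n\tilde\psi\tilde\psi^\top\big|\le C\epsilon\,E_n[h^{-1}\Xi^2].$$

The functions $h^{-1}\Xi^2$ and $h^3\tilde\psi\tilde\psi^\top$ have bounded means. Their suprema and second moments are at most $C/h$. By (T2), their empirical means are within $C\epsilon$ of their means with probability at least $1-C/N$. This proves (iii).

*Fixed $\gamma$.* Replace (2) by $h=1$, $N=n$ and $w=\beta$, and take $\Xi=1$. Step 1 of Appendix A.3 uses only Assumption 1. On $\mathcal E$, comparison with the feasible point $\beta=b_n$ confines $\beta_{n,\gamma}$ to a fixed box. There, (11) follows from uniqueness, nonsingularity of $H_0$ and compactness. The bounds (13) and (14) follow from boundedness, and Step 4 holds by assumption. The rest of the proof is unchanged. ∎

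### A.6 Proofs of Theorem 2 and Corollary 1

*Convergence of the objective.* The free coordinates of $w_n$ maximize

$$\mathbb M_n=h^{-2}\{V_n(\beta,b_n)-V_{n,*}\}+hE_n\ell_\beta .$$

Fix a compact box of free coordinates with $\omega>0$. Constants may now depend on this box. On it,

$$\Big|h\ell_\beta+\omega\sum_t[(1-2A_t)Y_t]_+\Big|\le Ch,$$

so the last term of $\mathbb M_n$ converges uniformly in probability to $-k_*\omega$.

In (9), the denominator converges uniformly to one. In the numerator, replace $V_{n,*}$ by $V_*$, and replace $b_n$ by $b_0$, including in the fixed coefficients. Both differences are $O_P(n^{-1/2})$, and $|p_\beta-p_*|+|\partial_wp_\beta|\le C\Xi$. After scaling, the replacements cost $O_P(h^{-1}n^{-1/2})=o_P(1)$. What remains is

$$h^{-2}(V_0-V_*)+N^{-1/2}\mathbb G_n(w),\qquad \mathbb G_n(w)=\sqrt{n/h}\,(E_n-E)\frac{(p_\beta-p_*)(G-V_*)}{p_{b_0}} .$$

The first term converges uniformly to $-(\kappa+u^\top Qu)/(2\omega^2)$. For the second, expand

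$$p_\beta-p_*=\sum_t(2A_t-1)\chi_w(Y_t/h,Z_t)\prod_{j\ne t}1\{A_j=1(Y_j>0)\}+\text{terms with at least two factors }\chi_w .$$

For $j\ne t$, the bounded joint density gives $Ee^{-c(|Y_t|+|Y_j|)/h}\le Ch^2$. Hence the extra terms, and the products between different stages, contribute $o(1)$ to the covariance of $\mathbb G_n$. Centering contributes $O(h)$. Substituting $Y_t=hy$ in the remaining terms and using dominated convergence, the covariance tends to $\int\chi_w\chi_{w'}\,dy\,d\nu$.

The summands of $\mathbb G_n$ are bounded by $C/\sqrt{nh}\to0$, so Lindeberg's theorem gives finite-dimensional convergence. The argument for (15), with $k=2$, gives $\sup|\nabla\mathbb G_n|=O_P(1)$ and hence tightness. Thus $\mathbb M_n$ converges in law, locally uniformly, to the continuous process $\mathbb M=m+N_\infty^{-1/2}\mathbb G$.

*Convergence of the maximizer.* Lemma 2 makes $w_n$ tight in $(0,\infty)\times\mathbb R^{K-1}$. Every subsequential limit of $(\mathbb M_n,w_n)$ consists of $\mathbb M$ and a maximizer of $\mathbb M$, because maximality is preserved under locally uniform convergence.

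The $t=0$ term of $\nu$, with Assumption 4, gives $\nu(dz)\ge c f(0|z)P(Z_0\in dz)$. So $\int zz^\top d\nu$ is nonsingular, and distinct values of $w$ give distinct functions $\chi_w$ in $L_2(dy\,d\nu)$. By (T4), the maximizer is unique. This proves the stated convergence.

*Unbounded support.* Suppose that $\hat\omega\le a$ almost surely, for some finite $a$. Define

$$D(w)=\int_{|y|\le1}\operatorname{sign}(y)\chi_w\,dy\,d\nu=-\int\!\!\int_0^1\{1-\sigma(u^\top z+\omega y)+\sigma(u^\top z-\omega y)\}\,dy\,d\nu .$$

By the Cameron–Martin theorem, $\mathbb M+jD$ and $\mathbb M$ have equivalent laws for every integer $j$. So, almost surely, every $\mathbb M+jD$ is maximized in $\{\omega\le a\}$.

Since $\sigma(x+y)-\sigma(x-y)\le\tanh(y/2)$ for $y\ge0$, we have $D\le-2c_a$ on $\{\omega\le a\}$, for some $c_a>0$. On the other hand, $D(w)\to0$ as $\omega\to\infty$ with $u$ fixed, so $D(w')>-c_a$ at some feasible $w'$. As $\sup\mathbb M<\infty$, the point $w'$ beats all of $\{\omega\le a\}$ for large $j$. This is a contradiction.

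Thus $\hat\omega$ is nondegenerate. It is also positive, so it is not normal. The last assertions of Theorem 2 follow from $h\beta_{n,\gamma,1}=\omega_n$, Lemma 3 and the convergence of types theorem.

For Corollary 1, Theorem 1 shows that (a) implies (b) and (c). If (a) fails, then $n\underline\gamma_n\le N_\infty$ along a subsequence, for some $N_\infty\in(0,\infty)$. Theorem 2 with $\gamma=N_\infty/n$ shows that both (b) and (c) fail along it. ∎

### A.7 Proof of Theorem 3

Let $\bar h=n^{-1/(2\alpha+1)}$ and $\tilde h=\max(h,\bar h)$. The claimed rate is $(n\tilde h^3)^{-1/2}$, and $(n\bar h^3)^{-1/2}=\bar h^{\alpha-1}$.

*Upper bound.* If $h\ge\bar h$ or $\alpha=1$, use Theorem 1(i) and $\mathcal L\le1$. Otherwise, Lemma 3 shows that $h\mapsto h\beta_{0,h^3}=(\omega_0,\omega_0\theta_*+hu_0)$ has $\alpha-1$ bounded derivatives. Interpolating its exact values at $h_1,\dots,h_{\alpha-1}$ therefore has error at most $C\bar h^{\alpha-1}$ on $(0,\bar h]$. The Lagrange weights are bounded on this interval. By (19), the expected truncated estimation error at each node is also at most $C\bar h^{\alpha-1}$. Since $h|\beta_{0,\gamma}|\ge c$, the bound follows.

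*Lower bound.* We use Le Cam's two-point method with a perturbation near the decision boundary, as is classical for binary response models (Horowitz, 1993). Fix a law $P$ that satisfies the assumptions with $(2c_0,C_0/2)$. Let $\phi$ be smooth, odd and compactly supported, with $\phi(y)=y$ on $[-1,1]$ and $0\le\phi(y)\le y$ for $y\ge0$. For a small constant $\varepsilon$, put

$$\delta=\varepsilon(n\tilde h^3)^{-1/2}\le\varepsilon\tilde h^{\alpha-1},\qquad \Gamma=\delta\tilde h\,\phi(Y_0/\tilde h)A_0,\qquad \frac{dP'}{dP}=1+\Gamma\,\frac{G-E[G|\mathcal H]}{\operatorname{var}(G|\mathcal H)} .$$

For small $\varepsilon$, this defines a probability law. It leaves the law of $\mathcal H$, and hence the KL term, unchanged. It adds $\Gamma$ to $E[G|\mathcal H]$.

The conditional variance, and the derivatives of $f_1$ up to order $\alpha$, change by $O(\varepsilon)$. By Appendix A.2, so does the Hessian of $\mathcal V$. The value of a policy $\pi$ changes by

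$$\delta\tilde h\,E[\phi(Y_0/\tilde h)\pi(1|S_0)], \tag{20}$$

which is largest for the rule $1(Y_0>0)$. So $\eta_*$ remains optimal, and the gap in Assumption 3(ii) does not shrink. Hence $P'\in\mathcal P_\alpha$. Moreover,

$$\chi^2(P',P)\le CE\Gamma^2\le C\delta^2\tilde h^3=C\varepsilon^2/n .$$

For small $\varepsilon$, the two sample laws are within $1/2$ in total variation.

It remains to separate the estimands. By (20), the perturbation adds to $h^{-2}\nabla M_0$ the vector

$$\delta\,E\int\frac{\tilde h}{h}\phi\Big(\frac{hy}{\tilde h}\Big)\,\sigma'(\omega y+u^\top Z_0)\,(y,Z_0)_{\mathcal A}\,f(hy|Z_0)\,dy .$$

On $\mathcal W$, its norm is at most $C\delta$. Its first component has a nonnegative integrand, and restricting to $|y|\le1$ shows that it is at least $c\delta$.

Let $w_0'$ be the estimand under $P'$. By (11), $|w_0'-w_0|\le C\delta$. Expanding the first component of the first-order condition under $P'$, and using the bound on $\Psi_0$ in (16), gives

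$$c\delta\le|\tilde H_{11}|\,|\omega_0'-\omega_0|+C|\tilde H_{1,-1}|\,\delta+C\delta^2,$$

where $\tilde H$ is computed under $P$. As $\gamma\to0$, $\tilde H$ converges to the Hessian of $m$ at $w_*$ in the free coordinates. Its mixed entries are $2(Qu_*)_k/\omega_*^3$, which vanish for free $k\ge2$ by the definition of $u_*$. For small $\gamma_0$ and $\varepsilon$, we conclude that $|\omega_0'-\omega_0|\ge c\delta$.

Every estimate therefore has losses at the two estimands that sum to at least $c\delta$. With the total variation bound, one of the two risks is at least $c\delta/4$. ∎

### A.8 Proofs of Corollaries 2 and 3

By Theorem 1(iii), outside an event of probability $C/\sqrt N$, each Wald region lies between the regions computed from $\Sigma_0$ with the critical value multiplied by $1\pm C\epsilon$. Such a factor changes a normal or chi-squared probability by $O(\epsilon)$, uniformly in the critical value. Theorem 1(ii) now gives the first claim of Corollary 2. The second follows from a union bound, because

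$$\sum_{j\ge0}\frac{\log(2^jn\underline\gamma)}{\sqrt{2^jn\underline\gamma}}\le \frac{C\log(n\underline\gamma)}{\sqrt{n\underline\gamma}} .$$

For Corollary 3, all coefficients are free, so $u_*=0$ and Lemma 3 gives $|u_0|\le Ch$. In the coordinates (2),

$$\beta_{n,\gamma,1}(\theta_{n,k}-\theta_{*,k})=u_{n,k},\qquad a_n^\top\beta=u_k-(u_{n,k}/\omega_n)\,\omega .$$

On the event of Appendix A.5, the contrast $a_n$ is therefore $e_k+O(h+\epsilon)$ in these coordinates. Let $s_k^2=(\Sigma_0)_{kk}/n$, also in these coordinates. Step 4 gives $s_k\asymp N^{-1/2}$. By Theorem 1(iii), the studentized statistic is

$$\Big\{\frac{u_{n,k}-u_{0,k}}{s_k}+O(h\sqrt N)\Big\}\{1+O(h+\epsilon)\}.$$

Since $h\sqrt N=\sqrt{n\gamma^{5/3}}$, Theorem 1(ii) gives the coverage bound. On the same event, the length of the interval is of order $hs_k\asymp(n\gamma^{1/3})^{-1/2}$. ∎
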